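# Exact Community Recovery from Correlated Databases That Cannot Be Matched

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community recovery in correlated Gaussian Mixture Models, where a database of $n$ node attributes comes with a shuffled copy whose noise has correlation $\rho$. Known results on exact recovery from correlated data first match all, or almost all, of the nodes. We ask whether the copy can help when no positive fraction of the nodes can be matched, and show that it can. For fixed $\rho$ and dimension $d=\Theta(\log n)$, we determine the sharp threshold for exact community recovery and attain it in polynomial time. Partial matching requires the mutual information $\frac d2\log\frac1{1-\rho^2}$ to reach $\log n$. The copy lowers the community recovery threshold precisely when this information exceeds $(1-\rho^2)\log n$, and at $5(1-\rho^2)\log n$ it is as useful as a perfectly aligned copy. For every $\epsilon>0$, this full benefit occurs at parameters where no estimator matches more than $n^\epsilon$ nodes.

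## I. Introduction

Community recovery is the task of inferring hidden group labels from a graph or from node attributes. In a symmetric two-component Gaussian Mixture Model with mean vectors $\pm\mu$ and moderate dimension, the threshold for recovering every label is $\|\mu\|^2=2\log n$ [2].

Yang and Chung [1] introduced correlated Gaussian Mixture Models, in which a second, anonymized database describes the same nodes. When the databases can be matched exactly, averaging the matched attributes lowers the threshold to $(1+\rho)\log n$. They asked whether a partial matching could replace the exact one, as it does in correlated Stochastic Block Models [4].

We ask whether even a partial matching is needed: *can a database improve exact community recovery when every estimator mismatches almost all of its rows?* The answer is yes. Exact recovery is decided by a few outliers near the decision boundary. Their partners are outliers too, and so have few competitors. The nodes that are hardest to classify are therefore unusually easy to match.

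### A. Model

Fix a known $\rho\in(0,1)$ and put $\beta:=1-\rho^2$. Let $\sigma_i\in\{\pm1\}$ be uniform, let $\zeta_i,\omega_i\sim\mathcal N(0,I_d)$, and let $\pi_*\in S_n$ be uniform, all independently. For an unknown $\mu\in\mathbb R^d$, the databases $X$ and $Y$ have rows
$$x_i=\sigma_i\mu+\zeta_i,\qquad y_{\pi_*(i)}=\sigma_i\mu+\rho\zeta_i+\sqrt\beta\,\omega_i .$$
As in [1], we write $(X,Y)\sim\mathrm{CGMMs}(n,\mu,d,\rho)$. Throughout,
$$\frac d{\log n}\to\delta\in(0,\infty),\qquad \frac{\|\mu\|^2}{\log n}\to r\in(0,\infty),\qquad \mathcal I:=\frac\delta2\log\frac1\beta .$$
Thus $\mathcal I$ is the mutual information between the two noise vectors of a node, in units of $\log n$. *Exact community recovery* means $\mathbb P(\hat\sigma=\pm\sigma)\to1$.

### B. Prior Works

**Table I.** Exact community recovery when $d=\Theta(\log n)$.

| Setting | Requirement on the matching | Condition |
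|---|---|---|
| One database [2] | not applicable | $r>2$ (sharp) |
| Two aligned databases [1], [2] | $\pi_*$ is given | $r>1+\rho$ (sharp) |
| Two unaligned databases [1] | exact matching, $\mathcal I>2$ | $r>2$ (sufficient) |
| Two unaligned databases (this paper) | none | $\mathsf S>1$, see (2) (sharp) |

*1) Matching.* Exact matching of Gaussian databases has threshold $\mathcal I=2$ [5], and almost exact matching has threshold $\mathcal I=1$ [6], [9]. The number of errors between these thresholds is studied in [6] for weak correlations and in [7] for part of the logarithmic regime. When $\mathcal I<1$, no positive fraction of the rows can be matched; see [8] for $d=\omega(\log n)$ and [9] for general Gaussian laws.

*2) Community recovery in correlated models.* Rácz and Sridhar [3] used exact matching to improve exact recovery in correlated Stochastic Block Models. Gaudio, Rácz and Sridhar [4] found the sharp threshold there, using a matching of all but $o(n)$ nodes. The closest work to ours is [1]. For $d=O(\log n)$, its achievability theorem assumes $\|\mu\|^2\ge2\log n+\omega(1)$, so it shows no gain over one database. Its converse covers $r<1+\rho$.

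### C. Our Contributions

We close the gap $1+\rho<r<2$ with a sharp threshold (Theorems 2 and 3). The gain from the second database starts exactly at $\mathcal I=1-\rho^2$, strictly below the partial matching threshold (Corollary 1). The optimal algorithm still matches and then averages. It samples its matching from the posterior, and it returns every label correctly even when that matching is wrong almost everywhere.

### D. Notation

We write $[x]_+=\max\{x,0\}$, $h(x)=x-1-\log x$, $\ell=\log(1/\beta)$ and $\gamma=\frac{1-\rho}{1+\rho}$. "With high probability" is abbreviated w.h.p.

## II. Correlated Gaussian Mixture Models

### A. Partial Matching

Let $C(\hat\pi)$ be the number of $i$ with $\hat\pi(i)=\pi_*(i)$.

**Theorem 1 (Impossibility for Partial Matching).** *The following hold for every estimator $\hat\pi$, even if $\mu$ and the labels of both databases are given.*

*(a) If $\mathcal I<1$, then $C(\hat\pi)\le n^{1-c}$ w.h.p., for some $c=c(\delta,\rho)>0$.*

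*(b) If $\delta\le1$, then $C(\hat\pi)\le n^{\mathcal I+12\delta+\delta\log(1/\delta)}$ w.h.p.*

Part (a) is a quantitative form of the vanishing overlap shown in [8], [9]. The theorem serves only as a point of comparison for the results below.

### B. Exact Community Recovery

For $p\ge0$ and $u,v>0$, let
$$Q(p,v):=p+h(v),\qquad K(u;p,v):=\frac{(\rho\sqrt u-\sqrt p)^2}{\beta}+h(v/\beta).$$
Both functions are jointly convex. Define
$$\Lambda(q):=\inf\ \sup_{k\ge0}\ \big\{Q(p_k,v_k)+K(p_k+v_k;\,p_{k+1},v_{k+1})\big\},\tag{1}$$
where the infimum is over all sequences $(p_k,v_k)_{k\ge0}$ with $p_0=q$. The effective signal-to-noise ratio is
$$\mathsf S:=\min\Big\{\frac r{1+\rho},\ \frac\delta2\,\Lambda\Big(\frac r\delta\Big)\Big\}.\tag{2}$$

Our estimator has three steps.

1. Let $\hat\mu=\sqrt{\lambda_1-1}\,v_1$, where $(\lambda_1,v_1)$ is the top eigenpair of $X^\top X/n$.
2. Sample $\hat\pi$, up to total variation error $1/n$, with probability proportional to
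$$\prod_{i=1}^n\exp\Big(\frac\rho\beta\langle x_i,y_{\pi(i)}\rangle\Big)\cosh\Big(\frac{\langle\hat\mu,x_i+y_{\pi(i)}\rangle}{1+\rho}\Big).$$
3. Output $\hat\sigma_i=\operatorname{sign}\langle\hat\mu,x_i+y_{\hat\pi(i)}\rangle$.

Step 2 takes polynomial time by Lemma 4.

**Theorem 2 (Achievability for Exact Community Recovery).** *If $\mathsf S>1$, this estimator achieves exact community recovery.*

**Theorem 3 (Impossibility for Exact Community Recovery).** *If $\mathsf S<1$, every estimator has $\mathbb P(\hat\sigma=\pm\sigma)\to0$, even if $\mu$ is given.*

Section VIII proves the explicit bounds
$$\sup_{\lambda\ge0}\Big\{\frac r{2(1+\beta\lambda)}+\frac{\delta\lambda}{2(1+\lambda)}\log\Big(1+\frac{\rho^2}{\beta(1+\lambda)}\Big)\Big\}\le\frac\delta2\Lambda\Big(\frac r\delta\Big)\le\max\Big\{\frac r2,\ \frac{\rho^2r}2+\mathcal I\Big\}\tag{3}$$
and deduces the answer to our question.

**Corollary 1 (Value of an Unaligned Database).**

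*(a) If $\mathcal I\le1-\rho^2$, exact community recovery is impossible for every $r<2$.*

*(b) If $\mathcal I>1-\rho^2$, it is possible for some $r<2$.*

*(c) If $\mathcal I\ge5(1-\rho^2)$, or if $\delta\log\frac{1+\beta^{-1/2}}2>1$, it is possible for every $r>1+\rho$.*

*(d) For every $\epsilon>0$, there are $\rho$ and $\delta$ for which it is possible for every $r>1+\rho$, while every $\hat\pi$ has $C(\hat\pi)\le n^\epsilon$ w.h.p.*

**Remark 1 (Interpretation of the Conditions).** Consider a row of $X$ on the decision boundary. Along $\mu$, its partner typically sits at $\pm(1-\rho)\|\mu\|$, with the sign of its label. At $r=2$, only about $n^{1-\rho^2}$ rows of $Y$ lie near the mirror position, so information $(1-\rho^2)\log n$ suffices to reject them. A competitor can also be rejected because its own partner is found, and so on. The index $k$ in (1) is the depth in this chain.

**Remark 2 (Comparison with the Matching Thresholds).** For $\rho=0.8$ and $\delta=1.9$ we have $\mathcal I\approx0.97$, so partial matching is impossible. Yet the left side of (3) exceeds $1.01$ at $\lambda=1/2$ and $r=1.8$, so the threshold drops from $2$ to the aligned value $1.8$. For every $\rho$, the second condition in (c) is strictly weaker than $\mathcal I\ge2$, so the full gain never requires exact matching. That condition also appears in [7], where it rules out long augmenting cycles. Part (d) takes $\rho$ close to $1$, where the full gain $1-\rho$ is itself small.

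**Remark 3 (Other Dimensions).** For fixed $\rho$, the whole transition occurs at $d=\Theta(\log n)$. If $d=\omega(\log n)$, exact matching is possible and [1] applies. The model with $d=o(\log n)$ arises by discarding coordinates orthogonal to $\mu$, so its threshold is $r=2$ by Corollary 1(a) and [2].

## III. Outline of the Proof

Both main proofs use the following rate function. Rotate $\mu$ onto the first axis $\mathbf e_1$, divide all rows by $\sqrt d$, and put $m:=\|\mu\|/\sqrt d$. Write a row as $x=(a_x,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$, and let $s_x:=\|x^\perp\|^2$.

An *edge* $e=xy$ consists of one row from each database and a label $\sigma$. Relative to that label, put $\bar x:=x-\sigma m\mathbf e_1$ and $z_x:=m-\sigma a_x$. For a set $A$ of disjoint edges, let $G_A$ be the Gram matrix of its $2|A|$ vectors $x^\perp$, and define
$$J(A):=\sum_{xy\in A}\Big(\|\bar x\|^2+\frac{\|\bar y-\rho\bar x\|^2}\beta-2+\log\beta\Big)-\log\det G_A .$$
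Each summand is symmetric in $x$ and $y$, so an edge may be read in either direction.

Let $\kappa_e$ be the cosine of the angle between $x^\perp$ and $y^\perp$, and let $I_e:=-\log(1-\kappa_e^2)$. Expanding the definition gives
$$D_e:=J(\{e\})=z_x^2+h(s_x)+\frac{(z_y-\rho z_x)^2}\beta+\frac{(\kappa_e\sqrt{s_y}-\rho\sqrt{s_x})^2}\beta+h\Big(\frac{s_y(1-\kappa_e^2)}\beta\Big).\tag{4}$$

### A. Proof Sketch of Theorem 2

The truth and a posterior sample both satisfy $J(A)\le(2/\delta+o(1))|A|$ for all sets $A$ of bounded size. If they disagree on a label, their union contains an alternating cycle that carries both labels. We show that such a cycle forces $\mathsf S\le1$. The main difficulty is that short cycles obey fewer constraints than long ones. Lemma 2 shows that when $r>1+\rho$ they create no further obstruction.

### B. Proof Sketch of Theorem 3

From a nearly optimal sequence in (1), we build a long cycle whose two perfect matchings give one row different labels. Either matching can be planted in the data without being detected.

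**Remark 4 (Origin of the Techniques).** Typicality decoding for databases appears in [12]. Wang and Hu [9] exclude alignments containing overly tilted sets of tuples, and use tilted subpopulations in a converse for matching. Long alternating cycles drive the converse in [10]. Our recursion (5) combines the cavity method for planted matchings [11] with the form of the random coding exponent [13]. Theorem 1(a) uses Arimoto's argument [14], and Lemma 5 is a soft covering argument in the spirit of [15].

## IV. Discussion and Open Problems

A second database can reveal every label while revealing almost no identities. Several questions remain.

*1) The boundary.* We do not treat $\mathsf S=1$, and we know no closed form for $\Lambda$ in general.

*2) Faster algorithms.* The joint maximum likelihood estimate of $(\pi_*,\sigma)$, given $\mu$, is a linear assignment problem. We do not know whether it attains the threshold.

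*3) Edges.* It is open how (2) changes when correlated graphs are added to attributes of logarithmic dimension, as in the contextual model of [1].

## V. Proof of Theorem 1: Impossibility of Partial Matching

Given $\mu$ and the labels, the estimator observes the vectors $\zeta_i$ and, in shuffled order, the vectors $\zeta_i':=\rho\zeta_i+\sqrt\beta\,\omega_i$.

**(a)** Fix $A\subset[n]$ with $|A|=k$, and reveal $\pi_*$ outside $A$. There remain $N\ge k!/2^k\ge(k/2e)^k$ equally likely label-preserving matchings on $A$. Let $L_\pi$ be their likelihood ratios against the law $\mathbb P_0$ of independent rows.

Let $\mathsf D_\alpha$ be the Rényi divergence of order $\alpha>1$ of a $\rho$-correlated standard normal pair from an independent pair. It tends to $\ell/2$ as $\alpha\downarrow1$. The probability of being correct on all of $A$ is at most
$$\frac1N\mathbb E_0\max_\pi L_\pi\le\frac1N\Big(\sum_\pi\mathbb E_0L_\pi^\alpha\Big)^{1/\alpha}=\Big(\frac{e^{kd\mathsf D_\alpha}}N\Big)^{1-1/\alpha}.$$
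A union bound over $A$ gives
$$\mathbb P(C(\hat\pi)\ge k)\le\Big[\frac{en}k\Big(\frac{2e^{1+d\mathsf D_\alpha}}k\Big)^{1-1/\alpha}\Big]^k .$$
Choose $\alpha$ with $\delta\mathsf D_\alpha<1$ and take $k=\lceil n^{1-c}\rceil$. For small $c$, the bracket tends to zero.

**(b)** Call a matching *good* if, were it the truth, all $\|\zeta_i\|$ and $\|\omega_i\|$ would be at most $4\sqrt{\log n}$. Since $\delta\le1$, the true matching is good w.h.p.

Partition the ball of radius $4\sqrt{\log n}$ into at most $(17/(\delta\sqrt\beta))^d$ cells of diameter at most $\delta\sqrt{\beta\log n}$. Group the nodes into classes by their label and the cell of $\zeta_i$. Under a good matching, nodes $i,j$ of one class have $\|\zeta_i'-\zeta_j'\|\le9\sqrt{\beta\log n}$. Exchanging their partners therefore changes the log-likelihood by at most
$$\frac\rho\beta\,|\langle\zeta_i-\zeta_j,\zeta_i'-\zeta_j'\rangle|\le9\delta\log n .$$

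Fix $i$ in a class of size $N_i$. The map $(\pi,j)\mapsto\pi\circ(i\,j)$ is injective on the pairs with $\pi(i)=\hat\pi(i)$ and $j$ in the class of $i$. Hence the posterior probability that $\pi_*$ is good and $\pi_*(i)=\hat\pi(i)$ is at most $n^{9\delta}/N_i$. Summing over $i$ gives at most $2n^{9\delta}(17/(\delta\sqrt\beta))^d$. Markov's inequality and $\log17<3$ finish the proof. ∎

## VI. Proof of Theorem 2: Achievability of Exact Community Recovery

**Lemma 1.** *Fix an integer $k$ and $\nu>2/\delta$. W.h.p., every set $A$ of at most $k$ true edges, with their true labels, satisfies $J(A)\le\nu|A|$.*

*Proof.* For a fixed set of nodes, the vectors $\bar x$ and $(\bar y-\rho\bar x)/\sqrt\beta$ are independent $\mathcal N(0,I_d/d)$. Gram–Schmidt, started from $\mathbf e_1$, gives
$$J(A)\overset{\text{law}}=\sum_{j=1}^{2|A|}\Big[\frac{\chi^2_j}d+h\Big(\frac{\chi^2_{d-j}}d\Big)\Big],$$
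with independent chi-squared variables. The density of $\chi^2_{d-j}/d$ is $d^{O(1)}s^{-j/2-1}e^{-dh(s)/2}$. Hence $\mathbb Ee^{\theta dJ(A)/2}=d^{O(1)}$ for each fixed $\theta\in(0,1)$. Choose $\theta$ with $\theta\delta\nu/2>1$, apply Markov's inequality, and sum over the at most $n^{|A|}$ sets of each size. ∎

For a parameter $\nu>0$, define functions on $(0,\infty)$ by $\varphi_0=0$ and
$$\varphi_{k+1}(u):=\min_{p\ge0,\ v>0}\Big\{K(u;p,v)+\big[Q(p,v)+\varphi_k(p+v)-\nu\big]_+\Big\}.\tag{5}$$
By induction, $\varphi_k\le\varphi_{k+1}$, and each $\varphi_k$ is finite, convex and nondecreasing. Convexity holds because the objective is jointly convex. For monotonicity, decrease $p$ in proportion to $u$.

The next two lemmas are deterministic. They are proved in Sections IX and X.

**Lemma 2.** *Let $q=m^2$ and $\nu<2q/(1+\rho)$. Suppose an alternating cycle of two labeled matchings carries both labels. Suppose also that $J(A)\le\nu|A|$ for every set $A$ of at most $k+2$ edges from the same matching. Then*
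$$\min_{s>0}\{Q(q,s)+\varphi_k(q+s)\}\le\nu.\tag{6}$$

Here two edges on the same pair of rows count as a cycle of length two.

**Lemma 3.** *If $\nu<2q/(1+\rho)$ and (6) holds for every $k$, then $\Lambda(q)\le\nu$.*

*Proof of Theorem 2.* **Step 1: known mean.** Let $q=r/\delta$. Since $\mathsf S>1$, we can choose $\nu$ with
$$2/\delta<\nu<\min\{2q/(1+\rho),\Lambda(q)\}.$$
By Lemma 3, (6) fails for some $k$. Its left side is convex, hence continuous, in $q>0$. So for large $n$ it also fails with $m^2$ in place of $q$, and $\nu<2m^2/(1+\rho)$.

Draw $(\pi',\sigma')$ from the posterior given $(X,Y,\mu)$. In the original units, its probability is proportional to
$$\exp\sum_i\Big(\frac\rho\beta\langle x_i,y_{\pi'(i)}\rangle+\frac{\sigma_i'\langle\mu,x_i+y_{\pi'(i)}\rangle}{1+\rho}\Big).\tag{7}$$
The sample has the same joint law with the data as the truth, so Lemma 1 applies to both. If $\sigma_i'\ne\sigma_i$, the alternating cycle through $x_i$ carries both labels, contradicting Lemma 2. Thus $\sigma'=\sigma$ w.h.p.

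By (4), every edge with $D_e\le\nu$ satisfies
$$\frac{(z_x+z_y)^2}{2(1+\rho)}\le z_x^2+\frac{(z_y-\rho z_x)^2}\beta\le\nu,\qquad\text{so}\qquad z_x+z_y\le\sqrt{2(1+\rho)\nu}<2m.\tag{8}$$
In the original units, this shows that w.h.p. $\sigma_i\langle\mu,x_i+y_{\pi'(i)}\rangle\ge c\log n$ for all $i$, where $c>0$ is a constant.

**Step 2: estimated mean.** Chebyshev's inequality gives $\|X^\top X/n-I_d-\mu\mu^\top\|_F\le n^{-1/2+o(1)}$ w.h.p. By eigenvector perturbation, $\|\hat\mu-\mu\|\le n^{-1/2+o(1)}$ up to a sign, which only flips $\hat\sigma$. All rows have norm $O(\sqrt{\log n})$ w.h.p. It therefore suffices to show that replacing $\mu$ by $\hat\mu$ changes the law (7) by $o(1)$ in total variation, in probability.

Let $\theta=n^{-1/2+c'}$, where $0<c'<\min\{1,r-1\}/2$. Let $H$ count the rows of $X$ and $Y$ whose label under $(\pi',\sigma')$ differs from the true label. W.h.p. the replacement multiplies every weight (7) by a factor in $[e^{-\theta H},e^{\theta H}]$, up to a common constant. So it is enough to prove $\mathbb Ee^{\theta H}\to1$.

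Let $W$ and $W'$ count the rows whose true and sampled labels, respectively, differ from the sign of their inner product with $\mu$. Then $H\le W+W'$, and $W'$ has the law of $W$. Moreover, $W$ is a sum of $n$ independent variables in $\{0,1,2\}$, each nonzero with probability at most $2e^{-\|\mu\|^2/2}$. By Cauchy–Schwarz,
$$\mathbb Ee^{\theta H}\le\mathbb Ee^{2\theta W}\le\exp\big(2ne^{-\|\mu\|^2/2}(e^{4\theta}-1)\big)\to1.\qquad∎$$

## VII. Proof of Theorem 3: Impossibility of Exact Community Recovery

Suppose first that $r<1+\rho$, and reveal $\pi_*$ and $\mu$. The best guesses of the labels then fail independently, each with probability $n^{-r/(1+\rho)+o(1)}$. Hence the success probability tends to zero.

Otherwise $\Lambda(q)<\nu$, where now $q=r/\delta$ and $\nu=2/\delta$. Choose $\eta>0$ and a sequence in (1) all of whose terms are at most $\nu-4\eta$.

### A. Construction of a Cycle

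Put $z_0=\sqrt q$, $s_0=v_0$, $\alpha_k=\sqrt{p_{k+1}/(p_k+v_k)}$, and
$$z_{k+1}=\alpha_kz_k,\qquad s_{k+1}=\alpha_k^2s_k+v_{k+1},\qquad\kappa_k=\alpha_k\sqrt{s_k/s_{k+1}} .$$
Let $I_k=-\log(1-\kappa_k^2)=\log(s_{k+1}/v_{k+1})$ and $I_{-1}=0$. Let $D_k$ be the value of (4) at $(z_k,s_k,z_{k+1},s_{k+1},\kappa_k)$.

By induction, $z_k^2+s_k=p_k+v_k$. Therefore $Q(p_k,v_k)=z_k^2+h(s_k)+I_{k-1}$, and
$$D_k+I_{k-1}=Q(p_k,v_k)+K(p_k+v_k;p_{k+1},v_{k+1})\le\nu-4\eta.\tag{9}$$
In particular $0\le I_k\le\nu$, so $\sup_k\kappa_k<1$. Take $L$ large, with $L-1$ in a subsequence that attains $\liminf_k I_k$, so that
$$I_{L-1}\le I_k+\eta\qquad\text{for all }k\ge L/3.\tag{10}$$

Consider the cycle $\mathbb Z_{4L}$. The *level* $|i|$ of a vertex is its distance to $\{0,2L\}$, and the level $|e|$ of an edge is the smaller level of its ends. The two vertices of level $L$ are the *peaks*. The edge $e_i=(i,i+1)$ has label $+$ if $0\le i<2L$, and label $-$ otherwise. The even and odd edges form two perfect matchings, which give vertex $0$ opposite labels.

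For independent standard normals $\varepsilon_i$, let $\xi$ solve
$$\xi_{i+1}=\kappa_{|e_i|}\,\xi_i+\sqrt{1-\kappa_{|e_i|}^2}\ \varepsilon_i,\qquad i\in\mathbb Z_{4L}.\tag{11}$$
The solution is unique because $\Pi:=\prod_i\kappa_{|e_i|}<1$. Iterating (11) around the cycle gives $\operatorname{Var}\xi_i=1+o_L(1)$ and $\operatorname{Cov}(\xi_i,\xi_{i+1})=\kappa_{|e_i|}+o_L(1)$, uniformly in $i$.

Attach a random row to each vertex, with even vertices in $X$ and odd vertices in $Y$. In the original units, the first coordinates are independent $\mathcal N(\sigma(\sqrt q-z_{|i|})\sqrt d,1)$, where $\sigma$ is the label of an edge at $i$. This is unambiguous, since the mean vanishes at level $0$. The other $d-1$ coordinates are independent copies of $(\sqrt{s_{|i|}}\,\xi_i)_i$.

### B. Rates of Its Subsets

Let $A$ be a nonempty subset of one matching. Consider the log-likelihood ratio of its labeled edges against $|A|$ independent true edges. By the law of large numbers, $2/d$ times this ratio converges in probability to $J_\infty(A)$, the value of $J(A)$ at the limiting first coordinates and Gram matrix. We claim that
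$$J_\infty(A)\le(\nu-\eta)|A|.\tag{12}$$

Call the $|A|$ paths between consecutive edges of $A$ *links*. The *cost* of a link is $-\log(1-\tilde\kappa^2)$, where $\tilde\kappa$ is the product of the coefficients along it. The cost is at most $I_{|e|}$ for every edge $e$ of the link.

Restricted to the vertices of $A$, the process $\xi$ satisfies a cyclic system of the form (11), with coefficients $\kappa_{|e|}$ on the edges and $\tilde\kappa$ on the links. That linear system has determinant $1-\Pi$. The covariance matrix therefore has determinant
$$(1-\Pi)^{-2}\prod_{e\in A}(1-\kappa_{|e|}^2)\prod_{\text{links}}(1-\tilde\kappa^2).$$
Hence, for large $L$,
$$J_\infty(A)\le\sum_{e\in A}(D_{|e|}+\eta)+\text{total cost of the links}.$$
By (9), it suffices to bound the total cost by $\sum_{e\in A}I_{|e|-1}+2\eta|A|$. We give each $e\in A$ the budget $I_{|e|-1}$ and treat three kinds of links.

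- *Cheap links*, of cost at most $\eta$, contribute at most $\eta|A|$. Every other link has fewer than $L_0$ edges, where $L_0$ does not depend on $L$.

- *Costly links containing no peak.* The two adjacent edges of $A$ lie between the same two peaks, and have different levels by parity. If $e$ is the higher one, the link lies on its lower side and contains an edge of level $|e|-1$. Charge the link to $e$. No edge is charged twice.

- *Costly links containing a peak.* There are at most two. Each contains an edge of level $L-1$, so it costs at most $I_{L-1}\le\nu$. If $|A|\ge2\nu/\eta$, they contribute at most $\eta|A|$. Otherwise, walk from such a link in the direction of decreasing index until a cheap link is met. This takes at most $2\nu(L_0+1)/\eta$ steps. For large $L$, the last edge $e\in A$ passed has $|e|\ge L/2$. It has not been charged, because the link on its lower side is cheap. By (10), its budget plus $\eta$ pays for the peak link. The two peaks use different edges.

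This proves (12).

### C. Planting the Cycle

Fix an integer $B$. Take $B$ independent copies of the cycle and $n-2LB$ independent true edges. Order the rows of $X$ and of $Y$ uniformly and independently.

Choosing one matching in each copy gives $2^B$ label vectors for the same $(X,Y)$, distinct even up to sign. By (12) and Lemma 5, for each choice the law of $(X,Y,\sigma)$ is within $o(1)$ of the model in total variation. An estimator is correct for at most one choice, so its success probability is at most $2^{-B}+o(1)$. Since $B$ is arbitrary, the theorem follows. ∎

## VIII. Proof of Corollary 1: Value of an Unaligned Database

Write $u_k=p_k+v_k$, and let $C_k$ be the $k$th term in (1).

For the upper bound in (3), take $v_0=1$ and $(p_{k+1},v_{k+1})=(\rho^2u_k,\beta)$. Then $C_0=q$, and $C_k=\rho^{2k}q+\ell$ for $k\ge1$.

For the lower bound, minimizing separately over $p$ and $v$ gives, for $\lambda,y\ge0$,
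$$K(u;p,v)+\lambda Q(p,v)+(y-\lambda)(p+v)\ge\frac{\rho^2yu}{1+\beta y}+(1+\lambda)\log\frac{1+\beta y}{1+\lambda}+\lambda\ell.\tag{13}$$
Take $y=\lambda$ and $B=\frac{1+\lambda}{1+\beta\lambda}$. Since $h(v_0)+(B-1)v_0\ge\log B$, we get $C_0+\lambda C_1\ge Bq+\lambda(\ell-\log B)$. Dividing by $1+\lambda$ proves (3).

**(a)** For $r<2$, the right side of (3) is below $1$.

**(b)** At $r=2$, the expression on the left of (3) equals $1$ at $\lambda=0$ and has derivative $\mathcal I-\beta>0$ there. It is continuous in $r$, so $\mathsf S>1$ for some $r<2$.

**(c)** Take $\lambda=1$ and use $\log(1+\rho^2/(2\beta))\ge\ell/2$. The left side of (3) is then at least $\frac r{2(1+\beta)}+\frac{\mathcal I}4$. Since $(1+\rho)(1+\beta)\ge2$,
$$1-\frac{1+\rho}{2(1+\beta)}=\frac{\beta(3+2\rho)}{2(1+\rho)(1+\beta)}\le\frac{5\beta}4 .$$
This settles the first condition. For the second, (13) with $\lambda=1$ and $y=\beta^{-1/2}$ gives
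$$K(u_k;p_{k+1},v_{k+1})+Q(p_{k+1},v_{k+1})\ge(y-1)(u_k-u_{k+1})+2\log\frac{1+y}2 .$$
If $\sup_kC_k<\infty$, the $u_k$ are bounded. Averaging over $k$ yields $\Lambda(q)\ge2\log\frac{1+y}2$.

**(d)** Take $\delta=10\beta/\ell$, so that $\mathcal I=5\beta$. As $\rho\to1$, both $\delta$ and $\mathcal I$ tend to zero. Apply (c) and Theorem 1(b). ∎

## IX. Proof of Lemma 2

Let the cycle have $2t$ edges. Put $N_e:=\nu-D_e\ge0$ and $g:=\nu-q$. The hypothesis on $\nu$ says that $g<\gamma q$. The two values of $z_x+z_y$ under opposite labels add up to $4m$, so (8) excludes $t=1$.

### A. Inequalities at a Change of Label

Call a vertex a *switch* if its two edges have different labels. The number of switches is even and positive. For a switch $w$, let $b_w^\sigma:=g-2\sigma ma_w$, so that $b_w^++b_w^-=2g$.

Let $e=xw$ be the edge at $w$ with label $\sigma$, and let $e'$ be the other edge. With $z$ taken relative to $\sigma$, we claim that
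$$0\le N_{e'}\le b_w^\sigma\le\frac{(z_w-\rho z_x)^2}\beta.\tag{14}$$
By (4), $N_{e'}\le\nu-(m+\sigma a_w)^2\le b_w^\sigma$. For the last inequality, put $Z=z_w-\rho z_x$ and $Z_0=(1-\rho)m$. By (8), $Z\ge Z_0-(1+\rho)\sigma a_w$. Hence
$$Z^2/\beta\ge(2Z_0Z-Z_0^2)/\beta\ge\gamma q-2\sigma ma_w\ge b_w^\sigma .$$
In particular, $N_e+N_{e'}\le2g$ and $g\ge0$.

### B. Inequalities along Paths

A Gram determinant is the product of the squared distances of the vectors from the spans of their predecessors. So if a path runs through exactly the vertices of $A$, then
$$\det G_A\le\prod_xs_x\prod_{e\text{ on the path}}e^{-I_e}.\tag{15}$$

Let $P$ be a run of at most $\min\{2t,2k+4\}$ consecutive edges. Apply (15) and the hypothesis to the edges of each matching in $P$, and add the two inequalities. This gives
$$V(P):=\sum_{e\in P}N_e-\sum_{e\in P,\ e\text{ not an end edge}}I_e\ \ge0.\tag{16}$$

Now suppose that $t\le k+2$ and that there are exactly two switches. Let $S:=\sum_e(N_e-I_e)$, summed over the cycle. We claim that
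$$S+2I_f\ge0\ \text{ for every edge }f,\qquad S+4g\ge0.\tag{17}$$
For the first inequality, apply (15) to each full matching, using the path obtained by deleting $f$, and add.

For the second, suppose first that both monochromatic segments have at least two edges. Extend each by one edge at both ends, and add the two inequalities (16). The sum is $S$ plus the four values of $N$ at the switches, which is at most $S+4g$.

Otherwise one segment is a single edge $f=ww'$, with label $\sigma$. By (8), $\sigma(a_w+a_{w'})>0$. Apply (15) to the two neighbors $e,e'$ of $f$, and use (14):
$$I_f\le N_e+N_{e'}\le b_w^\sigma+b_{w'}^\sigma\le2g.$$
The first inequality in (17) now gives the second.

### C. The Induction

Define
$$\Theta_l(z,s):=\nu-z^2-h(s)-\varphi_l(z^2+s),$$
which is concave in $z$. For an edge $e=xy$ and any real $z'$, we claim that
$$\Theta_{l+1}(z_x,s_x)\ge N_e+\frac{(z_y-\rho z_x)^2-(z'-\rho z_x)^2}\beta-\big[I_e-\Theta_l(z',s_y)\big]_+.\tag{18}$$
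Use $u=z_x^2+s_x$, $p=z'^2+\kappa_e^2s_y$ and $v=(1-\kappa_e^2)s_y$ in (5). The bracket in (5) becomes the bracket in (18). The triangle inequality in $\mathbb R^2$ gives
$$(\rho\sqrt u-\sqrt p)^2\le(z'-\rho z_x)^2+(\kappa_e\sqrt{s_y}-\rho\sqrt{s_x})^2,$$
so (18) follows from (4). Directly from (4), we also have
$$\Theta_0(z_x,s_x)\ge N_e+(z_y-\rho z_x)^2/\beta.\tag{19}$$

We prove by induction on $k$ that $\Theta_k(m,s_w)\ge0$ for every switch $w$, which implies (6). Assume this for all indices $l<k$. For $k=0$ nothing is assumed.

Fix a switch $c$ and a label $\sigma$. Let $e_1,\dots,e_j$ be the segment with label $\sigma$ from $c$ to the next switch $w$, and put
$$T_i:=\sum_{l\le i}N_{e_l}-\sum_{l<i}I_{e_l}.$$
On the last edge $e_j=xw$, we have $\rho^2z_x^2\le\rho^2\nu\le q-g$. So for $l<k$, the monotonicity of $\varphi_l$ and the induction hypothesis give
$$\Theta_l(\rho z_x,s_w)\ge\Theta_l(m,s_w)+q-\rho^2z_x^2\ge g .$$

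Now apply (18) along the segment, with $z'=z_y$ before the last edge and $z'=\rho z_x$ on the last edge. If the index reaches zero, use (19) instead. Together with (14), this shows that $\Theta_k(m-\sigma a_c,s_c)$ is at least one of the numbers
$$\text{(i) }\ T_i\ \ (i<j),\qquad\text{(ii) }\ T_j+b_w^\sigma,\qquad\text{(iii) }\ T_j-I_{e_j}+b_w^\sigma+g,$$
where the subscript of $T$ is at most $k+1$.

Add the numbers obtained for $\sigma=+$ and $\sigma=-$. Their two $T$ terms sum to $V(P)$ for a run $P$ through $c$ with at most $2k+2$ edges. At each end of type (iii), extend $P$ by the next edge of the cycle. By (14), the sum is at least the value of $V$ on the extended run. It is therefore nonnegative by (16), provided that this run has at most $2t$ edges.

The extended run is too long only if there are exactly two switches, $P$ is the whole cycle, and some end has type (iii). In that case $t\le k+1$, so (17) applies. Also $V(P)=S+I_e+I_{e'}$, where $e,e'$ are the edges at the other switch.

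- If both ends have type (iii), the sum equals $S+4g\ge0$.
- If only the end at $e$ has type (iii), the other has type (ii). The sum equals $S+I_{e'}+3g\ge S/2+3g\ge0$.

Thus $\Theta_k(m-a_c,s_c)+\Theta_k(m+a_c,s_c)\ge0$ in every case. Concavity gives $\Theta_k(m,s_c)\ge0$. ∎

## X. Proof of Lemma 3

The sets $\{s:Q(q,s)+\varphi_k(q+s)\le\nu\}$ are nonempty, compact and nested, so they share a point $s$. Using $(p,v)=(q,s)$ in (5) gives $\varphi_k(u)\le K(u;q,s)$ for all $k$.

Hence $\varphi_k$ converges locally uniformly to a finite, convex, nondecreasing function $\varphi$. For each $u$ the minimizers in (5) stay in a compact set, so
$$\varphi(u)=\min_{p,v}\{K(u;p,v)+[F(p,v)]_+\},\qquad F(p,v):=Q(p,v)+\varphi(p+v)-\nu.\tag{20}$$
We will show that the positive part vanishes along a suitable sequence of minimizers.

The function $\Lambda$ is nondecreasing. Indeed, lowering $p_0$ while keeping all $v_k$ and all ratios $p_{k+1}/(p_k+v_k)$ fixed increases no term of (1). We may therefore replace $q$ by the largest $p$ in the compact set $\{F\le0\}$. We still have $g:=\nu-q<\gamma q$.

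Let $s$ now minimize $F(q,\cdot)$, and put $u_0=q+s$. Then $F(q,s)\le0$, so $\varphi(u_0)\le g$.

**Optimality conditions.** Let $(p,v)$ be a minimizer in (20). Then $p>0$, since $\partial_pK=-\infty$ at $p=0$. At $u$, the convex function $\varphi$ is touched from above by the smooth function $K(\cdot\,;p,v)+[F(p,v)]_+$. So $\varphi$ is differentiable, and
$$B(u):=1+\varphi'(u)=1+\rho\big(\rho-\sqrt{p/u}\big)/\beta$$
is nondecreasing with values in $[1,1/\beta]$.

Put $B'=B(p+v)$. There is $\lambda\in[0,1]$, equal to $1$ if $F(p,v)>0$, such that $\nabla K+\lambda\nabla F=0$. This reads
$$p=\frac{\rho^2u}{(1+\lambda\beta B')^2},\qquad\frac1v=\frac{1/\beta+\lambda B'}{1+\lambda}.\tag{21}$$
In particular $\beta\le v\le1/B'\le1$. In the same way, $s=1/B(u_0)\ge\beta$.

**Claim.** *If $\beta\le u\le u_0$, then $F(p,v)\le0$ and $\beta\le p+v\le u_0$.*

We first show that $F(p,v)>0$ implies $Q(p,v)<q$. In that case $\lambda=1$. Put $\tau=v/\beta=2/(1+\beta B')\ge1$ and $K=K(u;p,v)$. By (21) and $u\ge\beta$,
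$$K=\beta B'^2p+h(\tau),\qquad B'^2p=\frac{\rho^2u(2-\tau)^2}{4\beta^2}\ge\frac{\rho^2(2-\tau)^2}{4\beta}.$$
Using $\gamma=\beta/(1+\rho)^2$, Lemma 6 and $0\le1-v\le\rho^2$, we obtain
$$\begin{aligned}\frac K\gamma-p&\ge(2\rho+\rho^2)B'^2p+\frac{(1+\rho)^2}\beta h(\tau)\\&\ge\frac{\rho^4}v\Big[\frac34(2-\tau)^2+2(\tau-1)^2\Big]\ge\frac{6\rho^4}{11v}\ge\frac{(1-v)^2}{2v}\ge h(v).\end{aligned}$$
Since $K\le\varphi(u)\le\varphi(u_0)\le g<\gamma q$, this gives $Q(p,v)\le K/\gamma<q$.

It follows that $p\le q$ in all cases, because when $F(p,v)\le0$ this holds by the maximality of $q$. If $p+v>u_0$, then $v\le1/B'\le1/B(u_0)=s$, which gives the contradiction $p+v\le q+s$. So $\beta\le p+v\le u_0$, and $\varphi(p+v)\le g$. Finally, $F(p,v)>0$ would imply $F(p,v)<q+g-\nu=0$. This proves the claim.

Start from $(p_0,v_0)=(q,s)$, and let $(p_{k+1},v_{k+1})$ minimize (20) at $u_k=p_k+v_k$. By the claim, $F(p_k,v_k)\le0$ for every $k$, and so $\varphi(u_k)=K(u_k;p_{k+1},v_{k+1})$. The $k$th term of (1) thus equals $F(p_k,v_k)+\nu\le\nu$. ∎

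## XI. Technical Tools

**Lemma 4 (Jerrum, Sinclair and Vigoda [16]).** *The permanent of a matrix with nonnegative entries admits a fully polynomial randomized approximation scheme. Consequently, for a positive matrix $(w_{ij})$, a permutation with probability proportional to $\prod_iw_{i\pi(i)}$ can be sampled within total variation $1/n$ in polynomial time.*

The second statement follows from the first by drawing $\pi(1),\pi(2),\dots$ in turn.

**Lemma 5 (Undetectable Planting).** *Fix an integer $t$ and $\eta>0$. Let $P$ be a law and $M\ll P^{\otimes t}$ a law on $t$-tuples, both depending on $n$. Suppose that, with $M$-probability $1-o(1)$, its marginals satisfy $dM_A/dP^{\otimes A}\le n^{(1-\eta)|A|}$ for all $A\subset[t]$. Then replacing $t$ uniformly chosen entries of a sample from $P^{\otimes n}$ by a tuple from $M$ changes its law by $o(1)$ in total variation.*

*Proof.* Let $f$ be $dM/dP^{\otimes t}$ times the indicator of the stated event. Its marginals satisfy $f_A\le n^{(1-\eta)|A|}$ and have mass at most $1$. Let $Z$ be the average of $f$ over all ordered choices of $t$ distinct entries. Up to mass $o(1)$, $Z$ is the density of the modified law with respect to $P^{\otimes n}$, and $\mathbb EZ\to1$.

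Two independent choices share exactly $j$ entries with probability $O(n^{-j})$. In that case the expected product of the two values of $f$ is at most $n^{(1-\eta)j}$. Hence $\mathbb EZ^2\le1+O(n^{-\eta})$, and $Z\to1$ in $L^1$. ∎

**Lemma 6.** *We have $h(x)\le\frac{(1-x)^2}{2x}$ for $0<x\le1$, and the reverse inequality for $x\ge1$.*

*Proof.* The difference $\frac{(1-x)^2}{2x}-h(x)$ vanishes at $1$ and has derivative $-\frac{(1-x)^2}{2x^2}$. ∎
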